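# Short Lists of Lagrange Multipliers for All Nonnegative Linear Constraints in Convex Polynomial Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow determined how far a system of linear constraints on the Lagrange multipliers must be relaxed before a prescribed dual value $L$ is reached. The multiplier vector that reaches $L$ changes with the system. We ask how many vectors are needed to serve all systems with nonnegative coefficients at once.

Take a consistent program on $R^n$, of finite value greater than $L$, whose objective and $k$ constraint functions are convex polynomials of degree at most $d$. Allow the gap between $L$ and the primal value to grow by a factor $1+\epsilon$, where $\epsilon>0$. We prove that $\binom{n+k-1}{n}$ vectors suffice, if the right-hand sides of the systems may be multiplied by a constant depending only on $n,k,d,\epsilon$. No smaller number suffices for any constant, even when $d=2$. If the right-hand sides may be multiplied only by $1+\epsilon$, a number of vectors depending only on $n,k,d,\epsilon$ suffices. The constant and this last number come from compactness arguments and are not explicit. No constraint qualification is assumed. There may be no finite list if the gap is not allowed to grow, or if a second-order cone constraint is admitted.

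**Key Words:**

1) Lagrange duality
2) Convex polynomials
3) Approximate Pareto sets

---

Let $f,g_1,\dots,g_k$ be convex polynomials on $R^n$ of degree at most $d$, where $n,k\ge1$ and $d\ge2$. We consider

$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } g_i(x)\le0\ \ (1\le i\le k),\quad x\in S,$$

with $S=R^n$ until Section 3. We assume that (P) is consistent and has finite value $v(P)$. For $\lambda\ge0$, put

$$v(D_\lambda)=\inf_{x\in S}\Big\{f(x)+\sum_{i=1}^k\lambda_ig_i(x)\Big\}.$$

Blair and Jeroslow [2] studied these dual values when $\lambda$ must satisfy a system $A\lambda\le b$, such as a bound on $\sum\lambda_i$ or on each $\lambda_i$. For a target value $L$ they introduced a modulus, which we take in the form

$$h_b(A,L)=\inf\{\alpha\ge0\mid v(D_\lambda)\ge L\text{ for some }\lambda\ge0\text{ with }A\lambda\le\alpha b\}.$$

Their Theorem 2 expresses it through a perturbation function, one system at a time. Our question concerns all systems together. Can a few multiplier vectors be chosen in advance so that, whatever system is imposed afterwards, one of them is nearly the best?

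Fix $L<v(P)$, and put $L_\epsilon=L-\epsilon(v(P)-L)$. A finite set $\mathcal M\subseteq R^k_+$ is a *$(C,\epsilon)$-list for $L$* if:

(a) $v(D_\mu)\ge L_\epsilon$ for every $\mu\in\mathcal M$;

(b) for every $\lambda\ge0$ with $v(D_\lambda)\ge L$, some $\mu\in\mathcal M$ satisfies $\mu\le C\lambda$.

Condition (b) says exactly that, whenever $A\ge0$ and $L$ can be reached under $A\lambda\le b$, some member of the list satisfies $A\mu\le Cb$.

For $\epsilon>0$, we show that there is always a $(C,\epsilon)$-list with at most $\binom{n+k-1}{n}$ members, where $C=C(n,k,d,\epsilon)$ (Theorem 1). This number is best possible (Theorem 2). There is also a $(1+\epsilon,\epsilon)$-list whose length is bounded in terms of $n,k,d,\epsilon$ (Theorem 3). None of these bounds depends on $L$ or on the coefficients of (P).

For linear programs, finite lists are classical. The vectors reaching $L$ form a polyhedron, and by Carathéodory's theorem its vertices are a $(k+1,0)$-list. For curved sets, the closest result we know is that of Papadimitriou and Yannakakis [10]. For fixed $k$, a set with coordinates in $[2^{-B},2^B]$ has a $(1+\epsilon)$-approximate Pareto set of size $O((B/\epsilon)^{k-1})$. Lists that serve whole families of norms are studied as "portfolios" in [7]. Multipliers have no bounded range of magnitudes, and our bounds involve none.

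Two other lines of work concern the size of multipliers or dual solutions. Hölder error bounds for convex polynomial systems [4], [6] control the growth of a norm of $\lambda$ as $L$ rises to $v(P)$, with constants that depend on the program. Pataki and Touzov [11] derive inequalities such as $x_1x_3\ge x_2^2$ among the large variables of semidefinite programs. Inequalities of that kind let one variable be traded for another over arbitrarily many orders of magnitude. Our results show that the multipliers of convex polynomial programs admit no such continuous trade, once the gap may grow slightly.

The proofs borrow three ideas. We rescale convex functions by John's ellipsoid, as in the theory of the Monge–Ampère equation [8]. We study orders of magnitude on semialgebraic sets, as in tropical geometry [1]. Finally, we count extreme configurations by labelling them with lattice points of a simplex, as in [5].

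We begin with the sharp count. We then treat the factor $1+\epsilon$, and lastly matrices with negative entries and proper subsets $S$.

## Section 1: The multipliers may grow by a constant factor

Write $g_0=f$ and $a^+=\max\{a,0\}$, and give every multiplier vector a zeroth coordinate equal to $1$. From [2, Theorem 1] we use only the case of a box: for $\beta\in R^k_+$,

$$\max_{0\le\lambda\le\beta}v(D_\lambda)=\inf_x\Big\{f(x)+\sum_{i=1}^k\beta_ig_i(x)^+\Big\}.\tag{1}$$

A polynomial bounded on a ray is constant on the whole line. A finite convex function constant on a line is invariant under translation along it [12, Section 8]. Consequently, a convex polynomial that is bounded below attains its minimum [12, Theorem 27.1].

Call a program *normalized* if $f(0)=0$, all $g_i(0)\le0$, and $f-\gamma\|x\|^2$ is convex for some $\gamma>0$. Its *loss* is $\ell(\lambda)=-v(D_\lambda)\ge0$. A *normalized $(C,\epsilon)$-list* is a finite set of multiplier vectors of loss at most $1+\epsilon$, such that every $\lambda$ of loss at most $1$ satisfies $\mu\le C\lambda$ for some member $\mu$.

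**Lemma 1:** Suppose that every normalized program with parameters $n,k,d$ has a normalized $(C,\epsilon)$-list of at most $J$ members. Then (P) has a $(C,2\epsilon)$-list of at most $J$ members for every $L<v(P)$.

*Proof:* Choose a feasible $x^0$ with $\delta=f(x^0)-L\le2(v(P)-L)$. Move $x^0$ to the origin, subtract $f(x^0)$ from $f$, and divide all the functions by $\delta$. The multipliers are unchanged. Reaching $L$ now means having loss at most $1$, and a loss of at most $1+\epsilon$ guarantees the original value $L_{2\epsilon}$.

For $s=1,2,\dots$, the program with objective $f+\|x\|^2/s$ is normalized; take a list for it. Along a subsequence the lists have equal length, and each entry either converges or tends to infinity in norm. Keep the limits of the convergent entries. Passing to the limit at each fixed $x$ shows that they have loss at most $1+\epsilon$ for $f$.

A vector $\lambda$ of loss at most $1$ for $f$ also has loss at most $1$ for each modified objective. Hence one entry is at most $C\lambda$ infinitely often. That entry converges, and its limit is at most $C\lambda$. Q.E.D.

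Now fix $\epsilon>0$ and a sequence of normalized programs, indexed by $t=1,2,\dots$, with common $n,k,d$. Fix also a nonprincipal ultrafilter on the indices. Limits are taken along it, so every bounded sequence converges. We usually suppress $t$. A relation between sequences is meant to hold for almost all $t$, that is, on a set in the ultrafilter. A *constant* is independent of $t$.

For nonnegative sequences, write $a\preceq b$ if $a\le Kb$ for some constant $K$, and $a\asymp b$ if also $b\preceq a$. If $b\preceq a$ fails, then $b>0$ and $a/b\to0$; we then write $a\prec b$. For vectors, $\preceq$ and $\asymp$ are read coordinatewise.

A sequence $\mu$ of multiplier vectors is *admissible* if

$$\bar\ell(\mu)=\lim\ell(\mu)<1+\epsilon.$$

Its *support* is $N(\mu)=\{i\ge1\mid\mu_i>0\}$. A member $\mu$ of a family of sequences is *minimal* if every member $\mu'\preceq\mu$ satisfies $\mu'\asymp\mu$.

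**Lemma 2:** Let $\ell(\lambda)\le1$ and $1<\kappa\le\infty$. Let $\mathcal G(\lambda,\kappa)$ consist of the admissible $\mu$ with $\mu\le\kappa'\lambda$ for some constant $\kappa'<\kappa$. Then $\mathcal G(\lambda,\kappa)$ has a minimal member.

*Proof:* We construct sequences $m_1,\dots,m_k$ in turn. Put

$$\mathcal G_i=\{\mu\in\mathcal G(\lambda,\kappa)\mid\mu_j\preceq m_j\text{ for }1\le j<i\}.$$

We shall arrange that $\mathcal G_{i+1}\ne\emptyset$, and that $m_i\preceq\mu_i$ for all $\mu\in\mathcal G_i$. Any member of $\mathcal G_{k+1}$ is then minimal. Note that $\lambda\in\mathcal G_1$.

Suppose that $\mathcal G_i\neq\emptyset$. For $y\ge1$, put $c(y)=y$ if $\kappa=\infty$, and $c(y)=\kappa-(\kappa-1)/y$ otherwise. Let $H_t(y)$ be the compact set of $\mu\in R^k_+$ satisfying

$$\ell_t(\mu)\le1+\epsilon-\epsilon/y,\qquad\mu\le c(y)\lambda_t,\qquad\mu_j\le y\,m_{j,t}\quad(1\le j<i).$$

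These sets increase with $y$. A sequence belongs to $\mathcal G_i$ exactly when it lies in $H(y)$ for some constant $y$. Thus $\phi_t(y)=\min\{\mu_i\mid\mu\in H_t(y)\}$ is defined for all sufficiently large constants $y$, and is nonincreasing in $y$.

By the Tarski–Seidenberg theorem [3], the relation $z=\phi_t(y)$ is given by sign conditions on a fixed finite family of polynomials. Their variables are $y$, $z$, the coefficients of the program, and the entries of $\lambda_t$ and the $m_{j,t}$. For fixed $t$, take the product of those that do not vanish identically in $(y,z)$. This product vanishes on the graph of $\phi_t$, because the graph has empty interior. Hence

$$\sum_{j=0}^E c_{j,t}\,\pi_{j,t}(y)\,\phi_t(y)^j=0.\tag{2}$$

Here $E$ is constant, the numbers $c_{j,t}\ge0$ are not all zero, and each $\pi_{j,t}$ is a polynomial of degree at most $E$ whose coefficient vector has norm $1$.

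The limits of the $\pi_j$ are nonzero polynomials. Let $y$ be a large constant that is a root of none of them, so that $|\pi_j(y)|\asymp1$. If $\phi(y)>0$, the two largest terms of (2) have comparable absolute values. Therefore $\phi(y)\asymp(c_j/c_l)^{1/(l-j)}$ for some $j<l$ with $c_j,c_l>0$.

So these sequences $\phi(y)$ fall into finitely many $\asymp$-classes. Choose $y^*$ giving the least class, and put $m_i=\phi(y^*)$. A minimizer in $H(y^*)$ belongs to $\mathcal G_{i+1}$. Every $\mu\in\mathcal G_i$ lies in $H(y)$ for one of the values $y$ considered, so $m_i\preceq\phi(y)\le\mu_i$. Q.E.D.

We next attach a limit program to each admissible $\mu$. For $0\le i\le k$, put

$$\omega_i(x)=\max\{g_i(x),g_i(-x)\}-g_i(0).$$

This function is convex and even, vanishes at $0$, and satisfies $|g_i(x)-g_i(0)|\le\omega_i(x)$. Since $\omega_0(x)\ge\gamma\|x\|^2$, the set

$$B=\Big\{x\ \Big|\ \sum_{i=0}^k\mu_i\omega_i(x)\le1\Big\}$$

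is a symmetric convex body. By John's theorem [9], there is an invertible matrix $T$ with

$$T(U)\subseteq B\subseteq\sqrt n\,T(U),\tag{3}$$

where $U$ is the Euclidean unit ball. We fix one such sequence $T$ for each $\mu$.

Put $\tilde g_i(y)=\mu_ig_i(Ty)$. Then $|\tilde g_i-\tilde g_i(0)|\le1$ on $U$. Also $-\ell(\mu)\le\tilde g_i(0)\le0$, since these values are nonpositive and their sum is at least $-\ell(\mu)$. The coefficients of $\tilde g_i$ are therefore bounded, and $\tilde g_i$ converges to a convex polynomial $\bar g_i$. We have

$$\bar g_0(0)=0,\qquad\bar g_i(0)\le0,\qquad\sum_{i=0}^k\bar g_i\ge-\bar\ell(\mu)\ \text{ on }R^n.\tag{4}$$

Define $\bar\omega_i$ from $\bar g_i$ as $\omega_i$ was defined from $g_i$, and let $Z_i$ be its zero set. If $y\in Z_i$, then $\bar g_i$ is constant on $[-y,y]$, and hence on the line through $y$. So $Z_i$ is the subspace of directions along which $\bar g_i$ is invariant. Every gradient of $\bar g_i$ lies in $F_i=Z_i^\perp$.

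By (3), $\sum_i\bar\omega_i(y)\ge1$ when $\|y\|=2\sqrt n$. It follows that

$$Z_0\cap\dots\cap Z_k=\{0\},\qquad F_0+\dots+F_k=R^n.\tag{5}$$

For $I\subseteq\{0,\dots,k\}$, write $I^c$ for its complement in that set, and put

$$F_I=\sum_{i\in I}F_i,\qquad\rho(I)=\dim F_I.$$

Our next lemma carries multipliers for the limit program back to the sequence.

**Lemma 3:** Let $\mu$ be admissible, and let $\theta\in R^k_+$ be a constant vector with

$$\bar g_0+\sum_{i=1}^k\theta_i\bar g_i\ge-\bar\ell(\mu)\quad\text{on }R^n.$$

Then there are an admissible $\mu'$ and a positive sequence $\eta\to0$ with $\mu_i'\le(\theta_i+2\eta)\mu_i$ for $1\le i\le k$.

*Proof:* Put $\Psi=\bar g_0+2\sum_{i\ge1}\bar g_i^+$. Since $2a^+=a+|a|$, (4) gives

$$\Psi\ge-\bar\ell(\mu)+\sum_{i\ge1}|\bar g_i|.$$

Suppose that $\Psi$ is bounded above on a ray from the origin. Then $\bar g_1,\dots,\bar g_k$ are bounded there. So is $\bar g_0$, by $\bar g_0\le\Psi$ and (4). All these polynomials are then constant on the line, contrary to (5). As $\Psi$ is convex and $\Psi(0)=0$, there is therefore a constant $c>0$ with $\Psi(y)\ge c\|y\|$ for large $\|y\|$.

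Choose a positive sequence $e\to0$ with $|\tilde g_i(y)-\bar g_i(y)|\le e(1+\|y\|)^d$ for all $i$ and $y$. Put

$$r=e^{-1/(2d)},\qquad\eta=r^{-1/2},\qquad\beta_i=(1-\eta)\theta_i+2\eta,\qquad\Phi=\tilde g_0+\sum_{i\ge1}\beta_i\tilde g_i^+.$$

Uniformly on $\|y\|\le r$,

$$\Phi=(1-\eta)\Big(\bar g_0+\sum_{i\ge1}\theta_i\bar g_i^+\Big)+\eta\Psi+o(1)\ \ge\ -(1-\eta)\bar\ell(\mu)+\eta\Psi-o(1).$$

Hence $\Phi\ge-\bar\ell(\mu)-o(1)$ on this ball. On its boundary $\eta\Psi\ge cr^{1/2}$, so there $\Phi>0=\Phi(0)$. By convexity, $\Phi>0$ outside the ball as well.

Thus $\inf\Phi\ge-\bar\ell(\mu)-o(1)$. Apply (1) to the box with sides $\beta_i\mu_i$. It supplies $\mu'$ with $\mu'_i\le\beta_i\mu_i$ and $\bar\ell(\mu')\le\bar\ell(\mu)$. Q.E.D.

We now compare two limit programs. Primes denote the objects attached to $\mu'$.

**Lemma 4:** Let $\mu,\mu'$ be admissible, and let $I=\{i\ge1\mid\mu'_i\prec\mu_i\}$. Then

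$$\rho'(I)+\rho(I^c)\le n.\tag{6}$$

*Proof:* The singular value decomposition of $T^{-1}T'$ gives orthonormal bases $(u_j)$ and $(u'_j)$, and numbers $r_j>0$, with $T'u'_j=r_jTu_j$. The limits $(\bar u_j)$ and $(\bar u_j')$ are again orthonormal bases.

Suppose first that $r_j\le K$ for a constant $K$. Then $T'u_j'/K\in T(U)$, so $\mu_i\omega_i(T'u_j'/K)\le1$. For $i\in I$ it follows that $\mu'_i\omega_i(T'u'_j/K)\to0$. Hence $\bar u_j'\in Z_i'$ for every $i\in I$.

Otherwise $r_j\to\infty$. For $i\in I^c$ we have $\mu_i\preceq\mu_i'$, and convexity gives

$$\mu_i\omega_i(Tu_j)\le\frac{\mu_i\,\omega_i(T'u_j')}{r_j}\preceq\frac{\mu'_i\,\omega_i(T'u_j')}{r_j}\le\frac1{r_j}\to0.$$

Hence $\bar u_j\in Z_i$ for every $i\in I^c$.

Each $j$ falls under one of the two cases. So the dimensions of $\bigcap_{i\in I}Z_i'$ and $\bigcap_{i\in I^c}Z_i$ add up to at least $n$, which is (6). Q.E.D.

Call $\mu$ a *corner* if it is minimal among all admissible sequences. A minimal member of $\mathcal G(\lambda,\infty)$ is a corner. Lemma 2 therefore gives a corner $\mu\preceq\lambda$ whenever $\ell(\lambda)\le1$.

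**Lemma 5:** There are at most $\binom{n+k-1}{n}$ corners, up to $\asymp$.

*Proof:* Let $\mu$ be a corner with support $N$. Then $\bar g_i=0$ for $i\ge1$ outside $N$. Let $\bar x$ minimize $\sum_{i=0}^k\bar g_i$, and consider the following linear program in $(\theta_i)_{i\in N}$:

$$\begin{aligned}&\text{maximize}&&\bar g_0(\bar x)+\sum_{i\in N}\theta_i\bar g_i(\bar x)\\&\text{subject to}&&\nabla\bar g_0(\bar x)+\sum_{i\in N}\theta_i\nabla\bar g_i(\bar x)=0,\quad\theta\ge0.\end{aligned}\tag{7}$$

For feasible $\theta$, the objective equals the minimum of $\bar g_0+\sum\theta_i\bar g_i$ over $R^n$. By (4), it is therefore at most $0$. The vector of ones is feasible and has value at least $-\bar\ell(\mu)$. So (7) has a basic optimal solution $\theta$, and Lemma 3 applies to it after extension by zeros.

If $\theta_i=0$ for some $i\in N$, Lemma 3 gives an admissible $\mu'\preceq\mu$ with $\mu_i'\prec\mu_i$. This contradicts minimality. Hence $\theta_i>0$ for all $i\in N$. As $\theta$ is basic, the vectors $\nabla\bar g_i(\bar x)$, $i\in N$, are linearly independent.

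Using (5), extend these vectors to a basis of $R^n$ by vectors from $F_0\cup\dots\cup F_k$. Assign $\nabla\bar g_i(\bar x)$ to the index $i$, and assign each added vector to an index $j$ such that $F_j$ contains it. Let $\tau_i$ be the number of vectors assigned to $i$, and put $\tau(I)=\sum_{i\in I}\tau_i$. Then $\tau_0+\dots+\tau_k=n$, and

$$\tau(I)\le\rho(I)\quad\text{for every }I.\tag{8}$$

Let $I$ be a nonempty subset of $N$. The vector $\nabla\bar g_0(\bar x)$ lies in $F_{I^c}$. By (7), it has a nonzero coordinate on a basis vector assigned to $I$. It is therefore independent of the basis vectors assigned to $I^c$, and

$$\tau(I^c)+1\le\rho(I^c).\tag{9}$$

Now take two inequivalent corners $\mu$ and $\mu'$. By minimality, both $\{i\mid\mu'_i\prec\mu_i\}$ and $\{i\mid\mu_i\prec\mu'_i\}$ are nonempty. These sets are disjoint. After exchanging the corners if necessary, the first set, $I$, omits the index $1$. Also $I\subseteq N(\mu)$. From (8), (6) and (9),

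$$\tau'(I)\le\rho'(I)\le n-\rho(I^c)\le n-\tau(I^c)-1=\tau(I)-1.$$

Thus inequivalent corners have different vectors $(\tau_2,\dots,\tau_k)$. There are $\binom{n+k-1}{n}$ vectors of $k-1$ nonnegative integers with sum at most $n$. Q.E.D.

**Theorem 1:** For all $n,k,d$ and $\epsilon>0$, there is a constant $C$ with the following property. Every consistent program (P) on $R^n$ of finite value, with $k$ constraints and convex polynomial data of degree at most $d$, has for every $L<v(P)$ a $(C,\epsilon)$-list with at most $\binom{n+k-1}{n}$ members.

*Proof:* Put $J=\binom{n+k-1}{n}$. Since $\epsilon$ is arbitrary, Lemma 1 reduces the claim to normalized lists. If no constant works, choose for each $t$ a normalized program having no normalized $(t,\epsilon)$-list of at most $J$ members.

Take one corner $\mu^j$ from each $\asymp$-class. By Lemma 5 there are at most $J$ of them. For almost all $t$, the vectors $\mu^j_t$ all have loss at most $1+\epsilon$. They do not form a list, so there is $\lambda_t$ of loss at most $1$ for which every inequality $\mu^j_t\le t\lambda_t$ fails.

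By Lemma 2, however, $\mu^j\le K\lambda$ for some $j$ and some constant $K$. Since $t>K$ for almost all $t$, this is a contradiction. Q.E.D.

The proof gives no formula for $C$. For rational $\epsilon$, a valid $C$ can in principle be computed by Tarski's decision procedure, since the assertion for each integer $C$ is a first-order sentence over the reals.

The length of the list cannot be reduced.

**Theorem 2:** For all $n,k\ge1$, $C\ge1$ and $\epsilon>0$, there is a program on $R^n$ with a linear objective, $k$ convex quadratic constraints and $v(P)=0$, for which every $(C,\epsilon)$-list for $L=-1$ has at least $\binom{n+k-1}{n}$ members.

*Proof:* Identify $R^n$ with the polynomials $\pi$ in one variable of degree less than $n$. Choose distinct nonzero reals $z_{ij}$, for $1\le i\le k$ and $1\le j\le n$. For $M\ge1$, put

$$f(\pi)=-\pi(0),\qquad g_i(\pi)=\sum_{j=1}^nM^{-j}\pi(z_{ij})^2.$$

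Only $\pi=0$ is feasible, so $v(P)=0$. By Lagrange interpolation, there is $K$, independent of $M$, such that

$$\pi(0)^2\le4K\sum_{z\in Y}\pi(z)^2$$

for every set $Y$ of $n$ of the nodes.

For each nonnegative integer vector $\tau=(\tau_1,\dots,\tau_k)$ with sum $n$, put $\lambda^\tau_i=KM^{\tau_i}$. The $n$ nodes with $j\le\tau_i$ then receive weight at least $K$. Hence

$$f+\sum_i\lambda_i^\tau g_i\ge-\pi(0)+\pi(0)^2/4\ge-1.$$

So all $\binom{n+k-1}{n}$ vectors $\lambda^\tau$ reach $L$.

Suppose that $0\le\mu\le C\lambda^\tau$ and $\mu\le C\lambda^{\tau'}$, with $\tau\ne\tau'$. Put $\sigma_i=\min\{\tau_i,\tau_i'\}$, so that $\sum\sigma_i<n$. The polynomial

$$\pi(z)=(2+\epsilon)\prod_{i=1}^k\prod_{j\le\sigma_i}(1-z/z_{ij})$$

has degree less than $n$, is independent of $M$, and vanishes at the nodes with $j\le\sigma_i$. Since $\mu_i\le CKM^{\sigma_i}$,

$$v(D_\mu)\le-2-\epsilon+\frac{CK}{M}\sum_{i,j}\pi(z_{ij})^2.$$

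For large $M$, this is less than $L_\epsilon=-1-\epsilon$ for every pair $\tau\ne\tau'$. No member of a list can then serve two of the $\lambda^\tau$. Q.E.D.

## Section 2: The multipliers may grow only by the factor $1+\epsilon$

The factor in Theorem 1 cannot be close to $1$ in general. Take $n=1$, $f=-x$, and $g_i=x$ for all $i$. The dual value is finite only when $\sum\lambda_i=1$. A list with $k$ members must then consist of the unit vectors, and $\lambda=(1/k,\dots,1/k)$ forces $C\ge k$. A longer list removes this difficulty.

**Theorem 3:** For all $n,k,d$ and $\epsilon>0$, there is an integer $J$ such that every program as in Theorem 1 has, for every $L<v(P)$, a $(1+\epsilon,\epsilon)$-list with at most $J$ members.

*Proof:* Since $\epsilon$ is arbitrary, Lemma 1 shows that it suffices to find normalized $((1+\epsilon)^2,\epsilon)$-lists of bounded length. Suppose that the $t$-th program of a normalized sequence has no such list of at most $t$ members.

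Call an admissible $\mu$ *connected* if

$$\rho(I)+\rho(I^c)>n\quad\text{for every nonempty }I\subseteq N(\mu).\tag{10}$$

Suppose that $\mu$ is connected, $\mu'$ is admissible, and $I=\{i\mid\mu_i'\prec\mu_i\}$ is nonempty. Then (6) and (10) give $\rho'(I)<\rho(I)$. Hence two connected sequences with the same function $\rho$ are equivalent. There are only finitely many possible functions $\rho$, so we may choose representatives $\mu^1,\dots,\mu^q$ of all connected classes.

Next, let $\ell(\lambda)\le1$, and let $\mu$ be minimal in $\mathcal G(\lambda,1+\epsilon)$. We claim that $\mu$ is connected.

If (10) fails for $I$, then (5) gives $F_I\cap F_{I^c}=\{0\}$. At a minimizer $\bar x$ of $\sum_{i=0}^k\bar g_i$, the gradients of $\sum_I\bar g_i$ and $\sum_{I^c}\bar g_i$ are opposite. They lie in $F_I$ and $F_{I^c}$ respectively, so both vanish. Thus $\bar x$ minimizes both sums.

The minimum of $\sum_I\bar g_i$ is at most its value at $0$, which is nonpositive. By (4), it follows that $\sum_{I^c}\bar g_i\ge-\bar\ell(\mu)$ everywhere. Apply Lemma 3 with $\theta_i=0$ on $I$ and $\theta_i=1$ elsewhere. The resulting $\mu'$ lies in $\mathcal G(\lambda,1+\epsilon)$ and satisfies $\mu'\preceq\mu$, with $\mu_i'\prec\mu_i$ on $I$. This contradicts minimality and proves the claim.

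Choose integers $K_t\to\infty$ with $q(2K_t+1)^k\le t$ for large $t$. For $j\le q$ and integer vectors $z\in[-K_t,K_t]^k$, consider the boxes

$$\{\nu\mid(1+\epsilon)^{z_i}\mu^j_{i,t}\le\nu_i\le(1+\epsilon)^{z_i+1}\mu^j_{i,t},\ \ 1\le i\le k\}.$$

From each box that contains a vector of loss at most $1+\epsilon$, select one. At most $t$ vectors are selected. So there is $\lambda_t$ of loss at most $1$ such that no selected vector is at most $(1+\epsilon)^2\lambda_t$.

By Lemma 2 and the claim, some $\mu\in\mathcal G(\lambda,1+\epsilon)$ is equivalent to one of the $\mu^j$. For almost all $t$, the vector $\mu_t$ lies in one of the boxes. The vector selected from that box is at most $(1+\epsilon)\mu_t\le(1+\epsilon)^2\lambda_t$, a contradiction. Q.E.D.

In terms of the modulus of [2], the results read as follows.

**Corollary 1:** Let $\mathcal M$ be the list of Theorem 1, or the list of Theorem 3 with $C=1+\epsilon$. For every matrix $A\ge0$, with any number of rows, and every $b>0$,

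$$h_b(A,L_\epsilon)\ \le\ \min_{\mu\in\mathcal M}\ \max_j\frac{(A\mu)_j}{b_j}\ \le\ C\,h_b(A,L).$$

*Proof:* The first inequality follows from (a). If $\lambda$ reaches $L$ and $A\lambda\le\alpha b$, then (b) gives $\mu\in\mathcal M$ with $A\mu\le C\alpha b$. This proves the second. Q.E.D.

The gap must be allowed to grow, as the following example shows.

**Example 1.** Let $f=x_2^2-2x_1$, $g_1=x_1^2$ and $g_2=1-x_2$. Then $v(P)=1$. The dual value is $-\infty$ if $\lambda_1=0$, and otherwise

$$v(D_\lambda)=-1/\lambda_1+\lambda_2-\lambda_2^2/4.$$

The vectors $(2/s,s)$, for $0<s\le1$, all reach $L=0$. Every vector that reaches $0$ has a positive second coordinate. Letting $s\to0$ shows that there is no $(C,0)$-list for any $C$.

## Section 3: $A$ may have negative entries, and $S$ may be a proper subset

A matrix of arbitrary signs can be handled if it is fixed before the list is chosen.

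**Corollary 2:** Let (P) be as in Theorem 1, let $L<v(P)$ and $\epsilon>0$, and let $A$ be any real $m\times k$ matrix. There is a set $\mathcal M$ of multiplier vectors reaching $L_\epsilon$, of size bounded in terms of $n,k,m,d,\epsilon$, with the following property. For every $b\ge0$ such that $L$ can be reached under $A\lambda\le b$, some $\mu\in\mathcal M$ satisfies $A\mu\le(1+\epsilon)b$.

*Proof:* Introduce $w\in R^m$, and minimize $f(x)$ subject to

$$g(x)-A^{\mathsf T}w\le0,\qquad-w\le0,\qquad w\le0.$$

This program has value $v(P)$. Its dual value at nonnegative multipliers $(\lambda,\sigma,\beta)$ is $v(D_\lambda)$ if $\beta=A\lambda+\sigma$, and is $-\infty$ otherwise. Let $\mathcal M$ consist of the first blocks of the list given by Theorem 3.

If $\lambda$ reaches $L$ and $A\lambda\le b$, then $(\lambda,b-A\lambda,b)$ also reaches $L$. Some listed $(\mu,\sigma,\beta)$ therefore has $\beta\le(1+\epsilon)b$. Finally, $A\mu=\beta-\sigma\le\beta$. Q.E.D.

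**Corollary 3:** Suppose that $S$ is defined by $s$ convex polynomial inequalities of degree at most $d$. Then Theorems 1 and 3 hold with $C$ and $J$ depending also on $s$, and with $\binom{n+k+s-1}{n}$ in place of $\binom{n+k-1}{n}$.

*Proof:* A consistent convex polynomial program has no duality gap [13]. If $v(D_\lambda)\ge L$, apply this fact to the minimization of $f+\sum\lambda_ig_i$ over $S$. It gives multipliers for the $s$ further inequalities which, together with $\lambda$, reach $L_\epsilon$ on $R^n$.

Apply either theorem to the program with all $k+s$ constraints, at the level $L_\epsilon$, and delete the last $s$ coordinates of each listed vector. Deleting them and restricting $x$ to $S$ cannot lower the dual value. The gap has grown by at most $(1+\epsilon)^2$, and $\epsilon$ is arbitrary. Q.E.D.

It is not enough for $S$ to be convex and semialgebraic. Our last example adapts the one in [2, Section 2].

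**Example 2.** Let

$$S=\{(x,w_1,w_2)\mid x\le1,\ w_1\ge0,\ w_2\ge0,\ x^2\le w_1w_2\},$$

which is a truncated second-order cone. Take $f=-x$, $g_1=w_1$ and $g_2=w_2$. Then $v(P)=0$, and

$$v(D_\lambda)=\min\{0,\ 2\sqrt{\lambda_1\lambda_2}-1\}.$$

Let $-1/(1+\epsilon)<L<0$. Then $L_\epsilon>-1$, so every vector reaching $L_\epsilon$ has a positive first coordinate. But $(s,1/s)$ reaches $L$ for every $s>0$. Hence there is no $(C,\epsilon)$-list for any $C$, although the objective and both dualized constraints are linear.
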